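\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\iu}{\mathrm{i}}

\title{A Short Proof of the Stability of\\ Neural Networks on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manifold neural networks process non-Euclidean data with filters that are functions of the Laplace-Beltrami operator. Wang, Ruiz and Ribeiro bounded the effect of an absolute perturbation of this operator on frequency difference threshold filters, and on the networks built from them. This paper gives a short, self-contained proof. We construct one operator, close to the identity, that carries the whole filter to the perturbed eigenbasis. No eigenspace perturbation theorem is needed, and the resulting bound does not grow with the number of eigenvalue groups. When the spectrum has no isolated eigenvalue, the original bound depends on how the perturbed filter is read. We prove it when each group keeps its response. For the other reading we give a counterexample and prove the corrected bound.
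\end{abstract}

\section{Introduction}\label{sec:intro}

Convolutional architectures on graphs and manifolds act on data through the spectrum of a Laplacian. Since this operator is seldom known exactly, it matters whether a small error in it produces a small error in the output. On a manifold the difficulty is that there are infinitely many eigenvalues, which can be arbitrarily close to each other. Individual eigenfunctions are then unstable.

Wang, Ruiz and Ribeiro \cite{wrr21} met this difficulty with $\alpha$-frequency difference threshold ($\alpha$-FDT) filters. Gaps wider than $\alpha$ divide the spectrum of the Laplace-Beltrami operator $\cL$ into $D$ isolated eigenvalues and $N$ groups, and the filter is constant on each group. For a non-amplifying $B$-Lipschitz filter and $\|\cL'-\cL\|=\epsilon\le\alpha$, their Theorem~1 states that
\begin{equation}\label{eq:original}
\|\bh(\cL)f-\bh(\cL')f\|\le
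\Big(\frac{\pi(D+N)}{\alpha-\epsilon}+BD\Big)\epsilon\|f\|.
\end{equation}
Their Theorem~2 is the same bound, multiplied by $LF^{L-1}$, for a network with $L$ layers and $F$ features per layer.

We prove both results from one observation. A band-limited time average $\bW$ of $e^{\iu t\cL'}e^{-\iu t\cL}$ is close to the identity, and it connects only nearby frequencies. An FDT filter does not distinguish such frequencies, so it can be moved through $\bW$. This gives \eqref{eq:original} with $\min\{2,D+N\}$ in place of $D+N$ and $B$ in place of $BD$ (Theorem~\ref{thm:filter}), and the network bound follows (Theorem~\ref{thm:network}). Beyond the spectral theorem, the only tools are Plancherel's identity and the Cauchy-Schwarz inequality. The case $D=0$ requires care. There we prove \eqref{eq:original} when the groups keep their responses after the perturbation. If the response is instead re-evaluated at the new eigenvalues, \eqref{eq:original} can fail, and our term $B\epsilon\|f\|$ is necessary.

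As for related work, \cite{wrr21} prints no proof of its theorems. The journal version \cite{wrr24} proves a variant by splitting the filter into a piece for the isolated eigenvalues and a piece for each group. It treats the pieces with Weyl's eigenvalue inequality and a Davis-Kahan theorem \cite{dk70,bdm83}, and adds up the errors. The present proof dispenses with the splitting and with both theorems. Its averaging device is not new. Fourier integrals of two unitary groups were used for subspace perturbation by Bhatia, Davis and McIntosh \cite{bdm83}, and $\bW$ is a two-operator form of the average in Hastings \cite[Lemma~1]{hastings09}, who also rounds the spectrum. Similar averages are standard for gapped Hamiltonians \cite{bmns12}. Related uniform bounds, for functions of a Hamiltonian whose distinct eigenvalues are uniformly separated, appear in \cite{burgarth26}. Our window is Bohman's \cite{bohman60}, and the passage from filters to networks is the induction of Gama, Bruna and Ribeiro \cite{gama20}. What we add is the use of the average on the whole FDT filter at once. All of these ingredients are proved below.

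Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:stability} contains the theorems and their proofs, Section~\ref{sec:example} gives the example for $D=0$, and Section~\ref{sec:conclusions} concludes.

\section{Preliminary definitions}\label{sec:prelim}

We begin with the signals, filters and networks of \cite{wrr21}.

\subsection{Manifolds and signals}

Let $\cM$ be a compact Riemannian manifold. A signal is a function $f\in L^2(\cM)$, and $\|\cdot\|$ denotes the $L^2$ norm or the corresponding operator norm. The Laplace-Beltrami operator $\cL=-\operatorname{div}\nabla$ is self-adjoint with compact resolvent. Thus $L^2(\cM)$ has an orthonormal basis $\{\phi_k\}$ with $\cL\phi_k=\lambda_k\phi_k$ and $\lambda_k\to\infty$. We allow complex signals in the proof of Theorem~\ref{thm:filter}, which does not change the norm of a real operator. Inner products are linear in the first argument.

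\subsection{Manifold filters and neural networks}

The filter with bounded frequency response $h:\R\to\R$ is
\begin{equation}\label{eq:filter}
\bh(\cL)f=\sum_k h(\lambda_k)\langle f,\phi_k\rangle\phi_k .
\end{equation}
As for any operator that is diagonal in an orthonormal basis, its norm is the supremum of the moduli of its diagonal entries.

A manifold neural network with activation $\sigma$ has $F_l$ features in layer $l$, computed as
\begin{equation}\label{eq:network}
f_l^p=\sigma\Big(\sum_{q=1}^{F_{l-1}}\bh_l^{pq}(\cL)f_{l-1}^q\Big),
\quad 1\le l\le L,\ \ 1\le p\le F_l .
\end{equation}
We take $F_0=F_L=1$ and $F_l=F$ otherwise. The input is $f_0^1=f$ and the output is $\bPhi(\bH,\cL,f)=f_L^1$, where $\bH$ is the collection of filters.

\section{Stability of Manifold Neural Networks}\label{sec:stability}

The perturbation model is that of \cite{wrr21}.

\begin{definition}[Absolute perturbations]\label{def:perturbation}
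An absolute perturbation of size $\epsilon$ is an operator $\cL'=\cL+\bA$ with $\bA$ symmetric and $\|\bA\|=\epsilon$.
\end{definition}

Since $\bA$ is bounded, $\cL'$ is self-adjoint on the domain of $\cL$ and also has compact resolvent. Let $\{\phi'_m\}$ be an orthonormal eigenbasis of $\cL'$, with eigenvalues $\lambda'_m$. Expanding $\phi'_m$ in the basis $\{\phi_k\}$ gives
\[
\min_k|\lambda_k-\lambda'_m|\le\|(\cL-\lambda'_m)\phi'_m\|
=\|\bA\phi'_m\|\le\epsilon .
\]
We can therefore round each $\lambda'_m$ to an eigenvalue $\nu_m$ of $\cL$ with
\begin{equation}\label{eq:round}
|\nu_m-\lambda'_m|\le\epsilon .
\end{equation}
We fix any such choice. (Matching the eigenvalues in increasing order is one, by the min-max principle, but we do not need a bijection.)

\subsection{FDT filters}

\begin{definition}[$\alpha$-separated spectrum]\label{def:spectrum}
An $\alpha$-separated spectrum is a partition of the eigenvalues of $\cL$ into $D$ singletons, whose union is $\cD$, and $N$ groups $\cN_n$, such that eigenvalues in different parts differ by more than $\alpha$.
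\end{definition}

\begin{definition}[$\alpha$-FDT filter]\label{def:fdt}
A filter is $\alpha$-FDT if, for each $n$, its response equals a constant $C_n$ on the smallest interval containing $\cN_n$.
\end{definition}

Both $D$ and $N$ may be infinite. The property that drives the proof is that, for any two eigenvalues $\lambda,\nu$ of $\cL$,
\begin{equation}\label{eq:fdt}
|\nu-\lambda|\le\alpha\quad\Longrightarrow\quad h(\nu)=h(\lambda).
\end{equation}

The perturbed filter $\bh(\cL')$ is diagonal in the basis $\{\phi'_m\}$. The text of \cite{wrr21} supports two readings of its entries, and we treat both. In the \emph{pointwise} reading, the entry at $\phi'_m$ is $h(\lambda'_m)$, as in \eqref{eq:filter}. In the \emph{grouped} reading, formula (8) of \cite{wrr21} is applied to $\cL'$ with the same constants. The entry is then $C_n$ if $\nu_m\in\cN_n$, and $h(\lambda'_m)$ if $\nu_m\in\cD$. The readings agree when $h$ still equals $C_n$ on each perturbed group.

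\subsection{Filter stability}

The averaging weight comes from a sine window.

\begin{proposition}\label{prop:window}
For every $\delta>0$ there is a probability density $p$ on $\R$ such that $\int|t|\,p(t)\,dt\le\pi/\delta$ and
\[
\chi(s):=\int e^{\iu st}p(t)\,dt=0\quad\text{for }|s|\ge\delta .
\]
\end{proposition}

\begin{proof}
Let $w(x)=\sqrt{2/\delta}\,\sin(\pi x/\delta)$ on $[0,\delta]$ and $w=0$ elsewhere, so that $w$ is continuous and piecewise smooth. Set $p=|\hat w|^2$, where $\hat w$ is the unitary Fourier transform. By Plancherel, $\chi(s)=\int w(x+s)w(x)\,dx$. This is $1$ at $s=0$ and vanishes for $|s|\ge\delta$. By Cauchy-Schwarz and Plancherel,
\[
\Big(\int|t|\,p\,dt\Big)^2\le\int t^2p\,dt=\int (w')^2dx=\frac{\pi^2}{\delta^2}.\qedhere
\]
\end{proof}

\begin{assumption}\label{ass:filter}
For all real $a,b$, the response satisfies $|h(a)|\le1$ and $|h(a)-h(b)|\le B|a-b|$.
\end{assumption}

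\begin{theorem}[Filter stability]\label{thm:filter}
Let $\bh$ be an $\alpha$-FDT filter satisfying Assumption~\ref{ass:filter}, and let $\cL'$ be an absolute perturbation of size $\epsilon<\alpha$. In either reading,
\begin{equation}\label{eq:main}
\|\bh(\cL)-\bh(\cL')\|\le\Delta:=
\Big(\frac{\pi\min\{2,D+N\}}{\alpha-\epsilon}+B_*\Big)\epsilon ,
\end{equation}
where $B_*=0$ for the grouped reading with $D=0$, and $B_*=B$ otherwise.
\end{theorem}

\begin{proof}
Define the rounded filter by $\bG\phi'_m=h(\nu_m)\phi'_m$. Comparing diagonal entries and using \eqref{eq:round},
\begin{equation}\label{eq:G}
\|\bG\|\le1,\qquad\|\bG-\bh(\cL')\|\le B_*\epsilon .
\end{equation}
If $D+N=1$, then $\bG$ and $\bh(\cL)$ are the same multiple of the identity $\bI$, and we are done. Otherwise, take $p$ from Proposition~\ref{prop:window} with $\delta=\alpha-\epsilon$, and set
\[
\bW f=\int p(t)\,e^{\iu t\cL'}e^{-\iu t\cL}f\,dt .
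\]
For $f$ in the domain of $\cL$, the derivative of $e^{\iu t\cL'}e^{-\iu t\cL}f$ is $\iu e^{\iu t\cL'}\bA e^{-\iu t\cL}f$, of norm at most $\epsilon\|f\|$. The domain is dense, so $\|e^{\iu t\cL'}e^{-\iu t\cL}-\bI\|\le\epsilon|t|$, and
\begin{equation}\label{eq:W}
\|\bI-\bW\|\le\epsilon\int|t|\,p(t)\,dt\le\frac{\pi\epsilon}{\alpha-\epsilon}.
\end{equation}
Next, for all $k$ and $m$,
\begin{multline*}
\big\langle(\bG\bW-\bW\bh(\cL))\phi_k,\phi'_m\big\rangle\\
=\big(h(\nu_m)-h(\lambda_k)\big)\,\chi(\lambda'_m-\lambda_k)\,
\langle\phi_k,\phi'_m\rangle .
\end{multline*}
If $|\nu_m-\lambda_k|\le\alpha$, the first factor is zero by \eqref{eq:fdt}. If not, then $|\lambda'_m-\lambda_k|>\alpha-\epsilon$ by \eqref{eq:round}, and the second factor is zero. Hence $\bG\bW=\bW\bh(\cL)$, that is,
\[
\bG-\bh(\cL)=\bG(\bI-\bW)-(\bI-\bW)\bh(\cL).
\]
By \eqref{eq:W}, the right side has norm at most $2\pi\epsilon/(\alpha-\epsilon)$. Together with \eqref{eq:G}, this proves \eqref{eq:main}.
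\end{proof}

Theorem~\ref{thm:filter} implies \eqref{eq:original} whenever $B_*\le BD$. This covers every $D$ in the grouped reading and every $D\ge1$ in the pointwise reading. At $\epsilon=\alpha$ the constant in \eqref{eq:original} is infinite and there is nothing to prove. The one remaining case is the pointwise reading with $D=0$, for which Section~\ref{sec:example} gives a counterexample to \eqref{eq:original}.

The trade-off between stability and discriminability found in \cite{wrr21} is still present in \eqref{eq:main}, through $\alpha$ and $B$. However, the bound does not grow with the number of frequencies that the filter resolves. It stays finite on a round sphere, for example, where the gaps between distinct eigenvalues tend to infinity and there can be infinitely many groups.

\subsection{Network stability}

The filter bound propagates through the layers as in \cite{gama20}.

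\begin{assumption}\label{ass:activation}
The activation satisfies $\sigma(0)=0$ and $|\sigma(a)-\sigma(b)|\le|a-b|$ for all real $a,b$.
\end{assumption}

\begin{theorem}[Network stability]\label{thm:network}
Suppose that $\cL'$ and all filters in \eqref{eq:network} satisfy the hypotheses of Theorem~\ref{thm:filter}, and that Assumption~\ref{ass:activation} holds. With $\Delta$ as in \eqref{eq:main},
\[
\|\bPhi(\bH,\cL,f)-\bPhi(\bH,\cL',f)\|\le LF^{L-1}\Delta\|f\| .
\]
\end{theorem}

\begin{proof}
Let $g_l^p$ be the features computed with $\cL'$, and put $a_l=\max_p\|f_l^p\|$ and $e_l=\max_p\|f_l^p-g_l^p\|$. Every filter has norm at most $1$, and
\[
\bh(\cL)u-\bh(\cL')v=\big(\bh(\cL)-\bh(\cL')\big)u+\bh(\cL')(u-v).
\]
Assumption~\ref{ass:activation} and Theorem~\ref{thm:filter} therefore give
\[
a_l\le F_{l-1}a_{l-1},\qquad e_l\le F_{l-1}(\Delta a_{l-1}+e_{l-1}).
\]
Since $a_0=\|f\|$ and $e_0=0$, induction yields $a_l\le F_0\cdots F_{l-1}\|f\|$ and $e_l\le l\,F_0\cdots F_{l-1}\Delta\|f\|$. Take $l=L$.
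\end{proof}

This implies Theorem~2 of \cite{wrr21} in the same cases in which Theorem~\ref{thm:filter} implies \eqref{eq:original}.

\section{An example on a flat torus}\label{sec:example}

We now show that the term $B\epsilon$ is needed in the pointwise reading even when $D=0$. Let $\cM$ be the product of two circles of length $2\pi$ and four circles of length $2\pi/\sqrt5$. Its eigenvalues are
\[
k_1^2+k_2^2+5(k_3^2+k_4^2+k_5^2+k_6^2),\qquad k\in\Z^6 .
\]
Every nonnegative integer is a sum of four squares, and $0,1,2,4,8$ are sums of two squares while $3$ is not. The spectrum therefore consists of all nonnegative integers except $3$. For $\alpha=3/2$ the groups are $\{0,1,2\}$ and $\{4,5,\dots\}$, so $D=0$ and $N=2$.

For $0<\epsilon<1$, let $h$ equal $0$ on $(-\infty,2]$, equal $1/2$ on $[2+\epsilon,\infty)$, and be linear in between. This is an $\alpha$-FDT filter with $B=1/(2\epsilon)$. Take $\bA=\epsilon\bI$ and $f=\cos(x_1+x_2)$, which has eigenvalue $2$. In the pointwise reading,
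\[
\|\bh(\cL)f-\bh(\cL')f\|=\tfrac12\|f\|=B\epsilon\|f\| .
\]
For $\epsilon=1/10$, the right side of \eqref{eq:original} is only $(\pi/7)\|f\|<\frac12\|f\|$. A one-layer network with $\sigma(a)=a$ gives the same counterexample for networks. Letting $\epsilon\to0$ also shows that the coefficient $1$ of $B\epsilon$ in \eqref{eq:main} cannot be lowered in this reading.

\section{Conclusions}\label{sec:conclusions}

We have derived the stability of FDT filters, and hence of the networks built from them, from the identity $\bG\bW=\bW\bh(\cL)$ with $\bW$ close to $\bI$. The argument treats all eigenvalue groups together and never compares individual eigenspaces. It recovers the bounds of \cite{wrr21}, corrects them in the one case where they fail, and removes their growth with the number of isolated eigenvalues and groups.

\end{document}
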